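# ODO: Optimal Differentially Private Optimization under Continual Observation via Gradient Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider differentially private empirical risk minimization in which a model is published after every insertion or deletion of a record. Let $\alpha=\sqrt{d\log(1/\delta)}/(n\varepsilon)$, where $n$ is the sample size, $d$ is the dimension and $(\varepsilon,\delta)$ are the privacy parameters. The known general approach is periodic retraining. Over $n$ updates it gives gradient norm $\widetilde O(\alpha^{1/2})$ in polynomial time for smooth nonconvex losses, and distance $O(\alpha^{2/3})$ to the minimizer for strongly convex losses. We propose *ODO (Optimization by Differences with an Odometer)*, which adapts the gradient-difference estimator of Murata and Suzuki so that privacy is charged for the distance the model travels. We also prove matching lower bounds. For $\log(1/\delta)\lesssim d$ and $\alpha\le n^{-3/4}$, the minimax gradient norm for nonconvex losses is $\Theta(\alpha^{2/3})$. The minimax normalized distance at condition number $\kappa$ is $\Theta(\min\{(\sqrt\kappa+\log n)\alpha,\ \alpha^{2/3}\})$. Neither expression hides logarithmic factors. The upper bounds allow adaptively chosen insertions and deletions. The lower bounds use only non-adaptive insertions and apply to computationally unbounded algorithms.

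## 1 Introduction

A deployed model is seldom trained only once. New users arrive, others withdraw their records, and the model is refreshed to reflect the current data. Each refresh discloses something about all the records that remain, so a privacy guarantee has to cover the whole sequence of models.

Differential privacy under continual observation (Dwork et al., 2010; Chan et al., 2011) provides such a guarantee. Its price depends strongly on the task. Running sums lose only logarithmic factors relative to a single release, whereas some selection problems lose a polynomial factor (Jain et al., 2023).

Kasiviswanathan, Nissim and Jin (2017) introduced private *incremental* empirical risk minimization (ERM), with the goal of matching the accuracy of the batch setting. They reached this goal for least squares, whose gradient is determined by running sums. For general losses they rerun a batch algorithm at regular intervals. The period must balance a stale model against repeated use of the data, and even the best period worsens the exponent of the sample size. To our knowledge, it has remained open whether this loss is necessary for general smooth losses, and what the optimal rates are.

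### Main contributions

We determine these rates. The starting point is DIFF2 (Murata & Suzuki, 2023), a method for a fixed dataset. It exploits the fact that the sensitivity of a gradient difference is proportional to the length of the step.

**Algorithmic Features.** ODO maintains one private gradient estimator while both the model and the data change. It (i) privatizes gradient differences with noise variance proportional to the step length; (ii) restarts after a fixed *distance*; and (iii) moves only when the estimated gradient is clearly larger than its noise.

**Theoretical Features.** For nonconvex losses, ODO publishes $n$ models with the accuracy that DIFF2 guarantees for one. For well-conditioned strongly convex losses, it improves the error from $n^{-2/3}$ to $n^{-1}\log n$. We prove that both results are optimal. In particular, the price of continual observation for strongly convex ERM is the factor
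$$\Theta\big(\min\{\sqrt\kappa+\log n,\ \alpha^{-1/3}\}\big),$$
although the optimal batch error does not depend on smoothness at all.

| Method | Nonconvex: gradient norm | Strongly convex: distance to minimizer |
|---|---|---|
| Single release, polynomial time | $\alpha^{2/3}$ | $\alpha$ |
| Retraining, polynomial time | $\widetilde O(\alpha^{1/2})$ | $\alpha^{2/3}$ |
| Retraining with Lowy et al. (2024), exponential time | $\widetilde O(d^{1/9}\alpha^{2/3})$ | – |
| ODO (this paper) | $\alpha^{2/3}$ | $(\sqrt\kappa+\log n)\alpha$ |
| Lower bound (this paper) | $\alpha^{2/3}$ | $\min\{(\sqrt\kappa+\log n)\alpha,\alpha^{2/3}\}$ |

*Table 1. Errors over $n$ updates in the regime of Corollary 5.2. Distances are in units of $G/\mu$ (Section 2.2). The retraining rows combine the scheme of Kasiviswanathan et al. (2017) with the best batch bounds and the best period.*

### Related work

**Batch Optimization.** For strongly convex losses the optimal distance is of order $G\alpha/\mu$ (Chaudhuri et al., 2011; Bassily et al., 2014; Steinke & Ullman, 2016). The nonconvex exponent $2/3$ was obtained by Murata & Suzuki (2023), Arora et al. (2023) and Tran & Cutkosky (2022). With an exponential-time warm start, Lowy et al. (2024) obtain $\widetilde O(d^{1/6}\alpha)$.

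**Changing Datasets.** Kasiviswanathan et al. (2017) bound the summed excess risk over $T$ insertions by $\widetilde O((Td/\varepsilon^2)^{1/3})$ for convex losses and by $\widetilde O(\sqrt d/\varepsilon)$ for strongly convex ones. Cummings et al. (2018) give general retraining schedules for growing databases. Neel et al. (2021) use warm starts for unlearning, where the aim is to hide deleted records.

**Differences and Trees.** Tran & Cutkosky (2022) and Zhang et al. (2022) combine gradient differences with tree aggregation. Their objective is fixed, and their step sizes control the movement in advance. In our problem an adversary changes the objective, so the movement has to be bounded by a separate argument.

**Lower Bounds.** We follow Jain et al. (2023) in embedding many batch queries into one stream. We also use fingerprinting (Bun et al., 2014, 2017) and the group-privacy amplification of Steinke & Ullman (2016). The new ingredients are smooth losses that reveal fresh private bits at each location, and updates that steer the model among those locations. The $\log n$ term is a vector analogue of lower bounds for continual counting (Henzinger et al., 2023; see also Bairaktari et al., 2026; Harrison & Leeman, 2026).

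## 2 Problem Setting and Assumptions

**Notation.** The norm $\|\cdot\|$ is Euclidean. The feasible set $\mathcal C\subseteq\mathbb R^d$ is closed and convex, with projection $\Pi$ and normal cone $N_{\mathcal C}$. Throughout, $\varepsilon\in(0,1]$, $\iota:=\ln(1/\delta)\ge1$ and $T\ge n\ge2$. We write
$$R:=\frac Tn,\qquad \alpha:=\frac{\sqrt{d\iota}}{n\varepsilon},\qquad \beta:=\sqrt R\,\alpha,\qquad \rho:=\frac{\varepsilon^2}{16\iota}.$$
The quantity $\bar\alpha$ is $\alpha$ with $d$ replaced by $\bar d:=d+\ln(3T^3)$.

### 2.1 Problem Setting

An *$(n,T)$-stream* is a sequence of datasets $D_0,\dots,D_T$ of sizes $n_t\ge n$. Each arises from the previous one by inserting or deleting one record. A record enters once and leaves at most once. After seeing $D_t$, the algorithm publishes $y_t\in\mathcal C$. Put
$$f_t(x):=\frac1{n_t}\sum_{z\in D_t}\ell(x,z),\qquad g_t(x):=n_t\nabla f_t(x).$$

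**Threat Model.** We use adaptive continual observation (Jain et al., 2023). An adversary chooses $D_0$, and then chooses each update after seeing the earlier outputs. For one *challenge* record it supplies two values, one of which is used. Deletions refer to record identifiers, and the update schedule is public. The algorithm is $(\varepsilon,\delta)$-DP if, for every event in the adversary's view, its probability under either value is at most $e^\varepsilon$ times its probability under the other, plus $\delta$.

**Theoretical Performance Measure.** For nonconvex losses we use
$$\mathcal G_t(x):=\operatorname{dist}\big(0,\nabla f_t(x)+N_{\mathcal C}(x)\big),$$
which equals $\|\nabla f_t(x)\|$ when $\mathcal C=\mathbb R^d$. For strongly convex losses we use the distance to the minimizer $x_t^*$ of $f_t$ over $\mathcal C$.

### 2.2 Theoretical Assumptions

**Assumption 2.1 (Smoothness and bounded gradients).** On $\mathcal C$, every $\nabla\ell(\cdot,z)$ is $L$-Lipschitz and has norm at most $G$.

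This is always assumed. Each utility result also needs one of the following.

**Assumption 2.2 (Bounded gaps).** There is a public $x_0\in\mathcal C$ such that, for all $x\in\mathcal C$ and all $z,z'$,
$$\ell(x_0,z)-\ell(x,z)\le B,\qquad |\ell(x,z)-\ell(x,z')|\le B.$$

This covers all losses with values in $[0,B]$. Convexity is not required.

**Assumption 2.3 (Strong convexity).** Every $\ell(\cdot,z)$ is $\mu$-strongly convex on $\mathcal C$. We put $\kappa:=L/\mu\ge1$.

## 3 Proposed Framework: ODO

**High-level Idea.** The gradient sum $g_t(x)$ changes for two reasons. An update adds or removes the gradient of one record. This happens at most twice per record, so a private counter handles it cheaply. A move from $x$ to $x^+$ changes the gradient of every record, but only by $L\|x^+-x\|$. Here we follow DIFF2 and privatize the difference.

DIFF2 takes the noise variance proportional to the squared step length, so every step has the same privacy cost. We take it proportional to the step length. Both the privacy cost and the accumulated variance are then proportional to the distance travelled, however that distance is split into steps.

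The remaining danger is feedback: noise causes movement, and movement requires more noise. We prevent it by taking only steps that are certain to decrease the objective. Each update can undo only a little of this progress, which bounds the total distance.

**New Framework: ODO.** Algorithm 1 uses the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011). Whenever a dyadic block of inputs is completed, the tree releases its sum plus $N(0,\sigma_2^2I)$. The value $\mathrm{Tree}$ is the sum of the released blocks in the binary decomposition of the current prefix, or zero for an empty tree. There are at most $h:=\lfloor\log_2T\rfloor+1$ block lengths.

> **Algorithm 1: ODO$(x_0,K,\theta,\sigma_1,\sigma_2)$**
>
> *Restart:* set $v\leftarrow g_t(x)+N(0,\sigma_1^2I)$ and $\lambda\leftarrow0$, and open an empty tree.
>
> Set $x\leftarrow x_0$ and $\Lambda\leftarrow0$, and restart with $t=0$. For $t=0,\dots,T$:
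>
> 1. If $t\ge1$, feed the tree $\nabla\ell(x,z)$ when $z$ is inserted, or $-\nabla\ell(x,z)$ when it is deleted.
> 2. Set $x^+\leftarrow\Pi\big(x-(v+\mathrm{Tree})/(n_tL)\big)$ and $\tau\leftarrow L\|x^+-x\|/G$.
> 3. If $G\tau\le\theta$ or $\Lambda+\tau>K$, publish $y_t=x^+$, keep $x$, and proceed to the next $t$.
> 4. Add $\tau$ to both $\Lambda$ and $\lambda$.
> 5. If $\lambda\le1$, set $v\leftarrow v+g_t(x^+)-g_t(x)+N(0,\tau\sigma_1^2I)$ and then $x\leftarrow x^+$. Otherwise set $x\leftarrow x^+$ and restart.
> 6. Return to step 2.

The odometer $\Lambda$ measures total distance in units of $G/L$, and $\lambda$ measures the distance since the last restart. The budget $K$ makes privacy unconditional. We will show that, with high probability, it never blocks a move.

## 4 Differential Privacy Analysis and Utility Analysis

### 4.1 DP Guarantee Analysis of ODO

The following result is proved in Appendix B.

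**Proposition 4.1 (Noise Level).** Let $K\ge1$ and $\theta>0$. ODO is $(\varepsilon,\delta)$-DP with
$$\sigma_1^2=12G^2K/\rho,\qquad \sigma_2^2=16G^2h/\rho.$$

### 4.2 Utility Analysis of ODO

We use these noise levels and the threshold
$$\theta:=160\,G\bar\alpha(\sqrt K+h).$$
The proofs for this subsection are in Appendix C.

**Theorem 4.2 (Utility Bound).** Each of the following holds with probability at least $1-1/T$, simultaneously for all $t$, on any adaptively chosen $(n,T)$-stream.

(a) Under Assumption 2.2, with $K=\max\{1,(LBR/(G^2\bar\alpha))^{2/3}\}$,
$$\mathcal G_t(y_t)=O\big((GLBR)^{1/3}\bar\alpha^{2/3}+G\bar\alpha\log T\big).$$

(b) Under Assumption 2.3, with $K=65\kappa R$ and any $x_0\in\mathcal C$,
$$\mu\|y_t-x_t^*\|\le\sqrt{2\mu\big(f_t(y_t)-f_t(x_t^*)\big)}\le\mathcal G_t(y_t)=O\big(G\bar\alpha(\sqrt{\kappa R}+\log T)\big).$$

Since $\mathcal G_t\le G$, the same bounds hold for the expected errors.

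**Remark 4.3 (Computation).** ODO makes at most $KG/\theta$ moves. In (a), with $G=L=B=R=1$ and $\bar\alpha\le1$, it uses $O(\bar\alpha^{-4/3})$ full gradients in total, as does one run of DIFF2 with gradient descent. Each update costs one further sample gradient.

**Remark 4.4 (Unbounded streams).** For an infinite insertion-only stream, begin a new run whenever the size reaches $2^j$, $j\ge1$. Use $n=T=2^j$ and replace $\varepsilon$ by $\varepsilon/(2j)$. The costs in Lemma A.1 sum to at most $\sum_j\rho/(4j^2)\le\rho$, so the whole sequence is $(\varepsilon,\delta)$-DP. The expected error at time $t$ obeys Theorem 4.2 with $n=t$ and $R=1$, up to factors of $\log t$.

For very large $\kappa$, retraining is better than ODO. The next bound combines the known schedule with output perturbation (Chaudhuri et al., 2011).

**Proposition 4.5 (Retraining).** Under Assumption 2.3 and $\beta\le1$, there is an $(\varepsilon,\delta)$-DP algorithm with $\mathbb E\|y_t-x_t^*\|\le12\beta^{2/3}G/\mu$ for all $t$.

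## 5 Matching Lower Bounds

Each term above is necessary. The proofs are in Appendix D.

**Theorem 5.1 (Lower Bounds).** There are absolute constants $c,C>0$ such that the following holds for $\delta\le(25n)^{-2}$. In each case there is a feasible set and a loss family for which every $(\varepsilon,\delta)$-DP algorithm has the stated error at some time $t$ on some non-adaptive stream. When $T=n$, that stream uses only insertions.

(a) *Strongly convex losses.* If $\kappa\ge8$, $\beta\le1/32$ and $d\ge\max\{625\iota,\log_2T\}$, then
$$\mathbb E\|y_t-x_t^*\|\ge c\,\frac G\mu\min\{\sqrt\kappa\,\beta,\ \beta^{2/3}\}.$$

(b) *Unconstrained nonconvex losses.* Let $\mathcal C=\mathbb R^d$, $G=L=B=1$ and $T=n$. If $\alpha\le1$ and $d\alpha^{-2/3}\ge625\iota$, then
$$\mathbb E\|\nabla f_t(y_t)\|\ge c\,\alpha^{2/3}.$$

(c) *The logarithmic term.* If $\kappa\ge1$, $T=n$, $d\ge C\iota$ and $\alpha\le n^{-3/4}$, then
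$$\mathbb E\|y_t-x_t^*\|\ge c\,\frac G\mu\,\alpha\log n.$$

Define the minimax error as the infimum, over private algorithms, of the worst-case expected error at a single time. If $d\ge\iota$ and $\delta\le n^{-2}$, then $\bar\alpha=\Theta(\alpha)$ for $T=n$. Theorems 4.2 and 5.1 and Proposition 4.5 therefore give the main conclusion.

**Corollary 5.2 (Minimax Rates).** Let $T=n$, $\delta\le(25n)^{-2}$, $d\ge C\iota$ and $\alpha\le n^{-3/4}$. The minimax value of $\mathcal G_t$ under Assumption 2.2 with $G=L=B=1$ is $\Theta(\alpha^{2/3})$. The minimax distance under Assumption 2.3 is, for every $\kappa\ge1$,
$$\Theta\Big(\frac G\mu\min\big\{(\sqrt\kappa+\log n)\alpha,\ \alpha^{2/3}\big\}\Big).$$

The condition $\alpha\le n^{-3/4}$ matters only for the logarithmic term. For all $\alpha\le1/32$ and $\kappa\ge8$, the bounds still match within a factor $O(\log n)$.

**Remark 5.3 (Low dimension).** For fixed $d\ge1$ and $\varepsilon$, and inverse-polynomial $\delta$, part (b) applies for all large $n$. The nonconvex exponent $2/3$ is thus optimal in every dimension. In the batch setting it can be beaten when $d$ is small (Lowy et al., 2024), so the two settings are polynomially separated.

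**Remark 5.4 (General convex losses).** Take $G=L=1$ and $\mu=\beta^{2/3}$ in (a). The instance lies on the unit ball and satisfies Assumption 2.2 with $B=1$. By inequality (3) below, both $\mathbb E\mathcal G_t$ and the expected excess risk are $\Omega(\beta^{2/3})$. Hence the factor $R^{1/3}$ in Theorem 4.2(a) is necessary. In this range of dimensions, the convex bound of Kasiviswanathan et al. (2017) is also optimal up to logarithms.

## 6 Conclusion and Future Work

Privatizing gradient differences ties the cost of maintaining a model to the distance it travels. This yields the optimal rate for smooth nonconvex ERM under continual observation. Together with retraining for very ill-conditioned problems, it also yields the optimal strongly convex rate.

Three questions remain. Our lower bounds for convex losses need at least logarithmic dimension, and the dependence on $\kappa$ in fixed dimension is open. The nonconvex lower bound does not determine the dependence on $LB/G^2$. It would also be useful to reduce the gradient complexity by subsampling.

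## References

- Arora, R., Bassily, R., González, T., Guzmán, C., Menart, M., Ullah, E. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
- Bairaktari, K., Dahl, M. E., Larsen, K. G. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.
- Bassily, R., Smith, A., Thakurta, A. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS, 2014.
- Bun, M., Ullman, J., Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- Bun, M., Steinke, T., Ullman, J. Make up your mind: The price of online queries in differential privacy. SODA, 2017.
- Chan, T.-H. H., Shi, E., Song, D. Private and continual release of statistics. ACM TISSEC, 2011.
- Chaudhuri, K., Monteleoni, C., Sarwate, A. Differentially private empirical risk minimization. JMLR, 2011.
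- Cummings, R., Krehbiel, S., Lai, K., Tantipongpipat, U. Differential privacy for growing databases. NeurIPS, 2018.
- Dwork, C., Naor, M., Pitassi, T., Rothblum, G. Differential privacy under continual observation. STOC, 2010.
- Feldman, V., Zrnic, T. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.
- Harrison, C., Leeman, E. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.
- Henzinger, M., Upadhyay, J., Upadhyay, S. Almost tight error bounds on differentially private continual counting. SODA, 2023.
- Jain, P., Raskhodnikova, S., Sivakumar, S., Smith, A. The price of differential privacy under continual observation. ICML, 2023.
- Kasiviswanathan, S. P., Nissim, K., Jin, H. Private incremental regression. PODS, 2017.
- Lowy, A., Ullman, J., Wright, S. How to make the gradients small privately: Improved rates for differentially private non-convex optimization. ICML, 2024.
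- Murata, T., Suzuki, T. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. ICML, 2023.
- Neel, S., Roth, A., Sharifi-Malvajerdi, S. Descent-to-delete: Gradient-based methods for machine unlearning. ALT, 2021.
- Steinke, T., Ullman, J. Between pure and approximate differential privacy. Journal of Privacy and Confidentiality, 2016.
- Tran, H., Cutkosky, A. Momentum aggregation for private non-convex ERM. NeurIPS, 2022.
- Zhang, Q., Tran, H., Cutkosky, A. Differentially private online-to-batch for smooth losses. NeurIPS, 2022.

## A Review of Adaptive Gaussian Noise

We use two standard facts. The first is a Gaussian case of the accounting of Feldman & Zrnic (2021).

**Lemma A.1.** Two experiments output sequences of vectors. Given the same past, their next outputs have laws $N(m_j,s_j^2I)$ and $N(m_j',s_j^2I)$. Suppose the costs $c_j:=\|m_j-m_j'\|^2/(2s_j^2)$ sum to at most $\rho$ along every sequence. Then the experiments are $(\varepsilon,\delta)$-indistinguishable.

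*Proof.* It suffices to treat finite sequences. In the first experiment, the log-likelihood ratio is $\sum_jc_j+M$. Here $M=\sum_j\sqrt{2c_j}\,N_j$, and each $N_j$ is conditionally standard normal. Since $\mathbb E\exp(uM-u^2\sum_jc_j)=1$, the choice $u=\sqrt{\iota/\rho}$ gives $\Pr[M>2\sqrt{\rho\iota}]\le\delta$. Finally, $\rho+2\sqrt{\rho\iota}\le\varepsilon$. The other direction is symmetric. ∎

**Lemma A.2.** Let $M_j\in\mathbb R^d$ be the partial sums of finitely many conditionally $N(0,s_j^2I)$ vectors. Suppose each $s_j$ is determined by the past and $\sum_js_j^2\le V$ always. Then
$$\Pr\big[\max_j\|M_j\|^2>4V\bar d\big]\le1/(3T^3).$$

*Proof.* Append one Gaussian increment so that the total variance is exactly $V$. The process $\exp(i\langle u,M_j\rangle+\|u\|^2\sum_{l\le j}s_l^2/2)$ is a martingale, so the final sum has law $N(0,VI)$. The submartingale $\exp(\|M_j\|^2/(4V))$ therefore has final mean $2^{d/2}\le e^d$. Doob's inequality bounds the probability by $e^{d-\bar d}$. ∎

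## B Differential Privacy Analysis of ODO

**Proof of Proposition 4.1.** Fix the adversary's coins, and reveal all noisy restart sums, gradient differences and tree blocks. These determine the iterates, the outputs, the control flow and the adversary's choices. Their number is bounded, since each move adds more than $\theta/G$ to $\Lambda$.

Given the same past, the next release has the same variance under both challenge values. Its means differ only through the challenge record. We add up the costs.

- *Restarts.* There are at most $K+1$. The means differ by at most $2G$, so each costs at most $2G^2/\sigma_1^2$.
- *Differences.* The means differ by at most $2L\|x^+-x\|=2G\tau$. The cost is at most $2G^2\tau/\sigma_1^2$, and the values of $\tau$ sum to at most $K$.
- *Trees.* At most two inputs differ, each by at most $2G$. For each block length, the squared differences over all trees sum to at most $16G^2$. The total cost is at most $8G^2h/\sigma_2^2$.

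The sum is at most $6G^2K/\sigma_1^2+8G^2h/\sigma_2^2=\rho$. Apply Lemma A.1. ∎

## C Utility Analysis of ODO

We prove that $\mathcal G_t(y_t)\le3\theta$. If $K>T^2$, then $\theta\ge G$ and this is trivial. So assume $K\le T^2$.

**Lemma C.1 (Estimation Error).** With probability at least $1-1/T$, every execution of step 2 satisfies $\|\hat v-\nabla f_t(x)\|\le\theta/4$, where $\hat v:=(v+\mathrm{Tree})/n_t$.

*Proof.* Without noise, $v+\mathrm{Tree}$ telescopes to $g_t(x)$.

Between restarts, the noise in $v$ satisfies Lemma A.2 with $V=2\sigma_1^2$. There are at most $K+1$ such periods.

For each time $t_0$, draw in advance the noise of a tree whose first input arrives at $t_0$. Its noise at any fixed later time is Gaussian with variance at most $h\sigma_2^2$ per coordinate. There are at most $T^2$ such pairs of times.

A union bound over at most $3T^2$ events bounds the total noise by
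$$\sqrt{8\bar d}\,\sigma_1+\sqrt{4h\bar d}\,\sigma_2\le10G\sqrt{\bar d/\rho}\,(\sqrt K+h)=n\theta/4.\qquad∎$$

From now on we work on this event.

**Lemma C.2 (Descent Lemma).** Let $r:=\|x^+-x\|$ in step 2. Then
$$\mathcal G_t(x^+)\le3\max\{Lr,\theta\}.\tag{1}$$
If $Lr>\theta$, then also
$$f_t(x^+)\le f_t(x)-Lr^2/4.\tag{2}$$

*Proof.* The projection gives $L(x-x^+)-\hat v\in N_{\mathcal C}(x^+)$. Hence
$$\mathcal G_t(x^+)\le\|\nabla f_t(x^+)-\hat v\|+Lr\le2Lr+\theta/4.$$
It also gives $\langle\hat v,x^+-x\rangle\le-Lr^2$. By smoothness,
$$f_t(x^+)-f_t(x)\le-Lr^2+\theta r/4+Lr^2/2.\qquad∎$$

**Proof of Theorem 4.2.** By (1), it suffices to show that the budget never blocks a step with $Lr>\theta$. Suppose it does, and consider the first such step together with all earlier moves. Their total length $P$ satisfies $LP/G>K$, and each of them satisfies (2). We derive a contradiction in both cases.

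An update changes the objective by
$$\Delta_t:=f_t-f_{t-1}=\pm\big(\ell(\cdot,z)-f_{t-1}\big)/n_t.$$
This function is $(2G/n)$-Lipschitz.

*(a)* Assumption 2.2 gives $|\Delta_t|\le B/n$. It also gives $f_t(x)\ge f_0(x)-B\ge f_0(x_0)-2B$ for every $x$. By telescoping, the total decrease achieved by the steps is at most $2B+TB/n\le3BR$.

By (2), this decrease is at least $\theta P/4$. Since $\theta\ge160G\bar\alpha\sqrt K$,
$$\frac{LP}G\le\frac{12LBR}{G\theta}\le\frac{LBR}{G^2\bar\alpha\sqrt K}\le K,$$
a contradiction.

*(b)* We use the square-root potential of Łojasiewicz's length argument,
$$\Phi_t(x):=\sqrt{2\mu\big(f_t(x)-f_t(x_t^*)\big)}.$$
Strong convexity gives, for all $x\in\mathcal C$,
$$\mu\|x-x_t^*\|\le\Phi_t(x)\le\mathcal G_t(x)\le G.\tag{3}$$

For a step of length $r$, (2) gives $\Phi_t(x)^2\ge\Phi_t(x^+)^2+\mu Lr^2/2$. By (1) and (3), $\Phi_t(x^+)\le3Lr$. For $p>0$ the map $u\mapsto\sqrt{u^2+p}-u$ is decreasing, and $\mu\le L$. Therefore
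$$\Phi_t(x)-\Phi_t(x^+)\ge\sqrt{9L^2r^2+\mu Lr^2/2}-3Lr\ge\mu r/13.$$

For an update, (3) gives
$$\Phi_t(x)^2\le\Phi_{t-1}(x)^2+2\mu\big(\Delta_t(x)-\Delta_t(x_t^*)\big)\le\Phi_{t-1}(x)^2+\frac{4G}n\Phi_t(x).$$
Thus $\Phi_t(x)\le\Phi_{t-1}(x)+4G/n$.

The potential starts at most $G$ and stays nonnegative. Hence $\mu P/13\le G+4GR\le5GR$, so $LP/G\le65\kappa R=K$, a contradiction.

Substituting $K$ into $3\theta$, and using (3) in case (b), completes the proof. ∎

**Proof of Proposition 4.5.** By (3), an update or a change of one record moves the minimizer by at most $2G/(\mu n)$. Put $w=\lceil n\beta^{2/3}\rceil$, so that $w\le\min\{T,2n\beta^{2/3}\}$.

At times $0,w,2w,\dots$, publish $\Pi(x_t^*+N(0,\sigma^2I))$ with $\sigma=\frac{2G}{\mu n}\sqrt{T/(w\rho)}$. Repeat the latest output in between. There are at most $2T/w$ releases, so Lemma A.1 gives privacy. The expected error is at most
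$$\sigma\sqrt d+\frac{2Gw}{\mu n}\le(8+4)\beta^{2/3}\frac G\mu.\qquad∎$$

## D Proofs of the Lower Bounds

### D.1 Hardness of estimating means

Let $b:=\lfloor\iota/(2\varepsilon)\rfloor$, which is at least $\iota/(4\varepsilon)$. By group privacy, runs on inputs that differ in $b$ records satisfy, for every event $E$,
$$\Pr[E]\le\delta^{-1/2}\,{\Pr}'[E]+b\sqrt\delta.\tag{4}$$

The next lemma is a form of the bound of Steinke & Ullman (2016). We include a proof to fix the constants.

**Lemma D.1.** Let $J\ge625\iota$, $q:=\lfloor\sqrt{J/\iota}/25\rfloor$ and $m:=bq$. Then
$$\frac{\sqrt{J\iota}}{200\varepsilon}\le m\le\frac{\sqrt{J\iota}}{50\varepsilon}.$$
Suppose $m\le n$. Then every $(\varepsilon,\delta)$-DP map $M:(\{\pm1\}^J)^m\to[-1,1]^J$ has an input, with row mean $\bar z$, on which $\mathbb E\|M-\bar z\|_1>J/4$.

*Proof.* The bounds on $m$ follow from $u/2\le\lfloor u\rfloor\le u$ for $u\ge1$. Suppose no such input exists. Draw $p$ uniformly from $[-1,1]^J$. Draw rows $z_1,\dots,z_q$ with independent $\pm1$ entries of means $p$, and repeat each row $b$ times. Put $Z_i:=\langle M,z_i-p\rangle$.

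For a coordinate $l$, let $F(p_l):=\mathbb E[M_l\mid p_l]$. Differentiating the likelihood and integrating by parts gives
$$\mathbb E\Big[M_l\sum_i(z_{il}-p_l)\Big]=\mathbb E[(1-p_l^2)F'(p_l)]=2\mathbb E[p_lM_l]\ge\frac23-2\mathbb E|M_l-\bar z_l|.$$
Summing over $l$ gives $\sum_i\mathbb EZ_i\ge J/6$.

If the input copies of $z_i$ are replaced by copies of an independent row, Hoeffding's inequality gives ${\Pr}'[Z_i>s]\le e^{-s^2/(2J)}$. By (4) and $Z_i\le2J$,
$$\mathbb EZ_i\le\sqrt{J\iota}+\int_{\sqrt{J\iota}}^\infty e^{\iota/2-s^2/(2J)}\,ds+2Jb\sqrt\delta\le2\sqrt{J\iota}+2Jb\sqrt\delta.$$
Since $m\sqrt\delta\le1/25$, we obtain $J/6\le4J/25$, a contradiction. ∎

### D.2 Storing private bits in a smooth loss

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ up to $1/400$ and $0$ from $1/100$ on. For $\|u\|\le1$, consider the function $x\mapsto\langle u,x\rangle\chi(\|x\|^2)$. Its value, gradient and Hessian (in operator norm) are bounded by an absolute constant $C_0\ge1$. Put $a:=1/(1000C_0)$.

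Let $u_1,\dots,u_k$ be *sites* at pairwise distance at least $1/4$. For $z=(z^1,\dots,z^k)\in([-1,1]^d)^k$, define
$$\phi_z(x):=\frac a{\sqrt d}\sum_{j=1}^k\langle z^j,x-u_j\rangle\,\chi(\|x-u_j\|^2).$$
The summands have disjoint supports. So the value, gradient and Hessian of $\phi_z$ are bounded by $1/1000$. Moreover, $\phi_z$ is linear in $z$, and
$$\nabla\phi_z(x)=az^j/\sqrt d\quad\text{whenever }\|x-u_j\|\le1/20.\tag{5}$$

In the next two proofs we apply Lemma D.1 with $J=kd$, so that
$$\sqrt k\,n\alpha/200\le m\le\sqrt k\,n\alpha/50.\tag{6}$$
Each of the $m$ rows determines one record of $D_0$, and the rest of the stream is fixed. Any function of the outputs is therefore $(\varepsilon,\delta)$-DP in the rows. All estimates of $\bar z$ are clipped coordinatewise to $[-1,1]$, which cannot increase their error.

### D.3 Proof of Theorem 5.1(a)

Decreasing $L$ only restricts the loss class, so we may assume $8\le\kappa\le\beta^{-2/3}$. The rescaling $\ell\mapsto(G^2/L)\,\ell(L\,\cdot/G)$ lets us take $G=L=1$ and $\mu=1/\kappa$. We must show an error of order $\kappa^{3/2}\beta$.

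*Parameters.* We have $n/\kappa\ge n\sqrt\kappa\beta\ge1$. Set
$$w:=\lceil3n/\kappa\rceil\le4n/\kappa\le n/2,\qquad k:=\lfloor T/(2w)\rfloor.$$
Then $k\ge1$ and $\kappa R/16\le k\le\kappa R$. By (6),
$$n\sqrt\kappa\beta/800\le m\le n/\kappa.$$

Let $\mathcal C$ be the unit ball. By a volume comparison, a maximal $1/4$-separated subset of the ball of radius $1/2$ has at least $2^d\ge T\ge k$ points. Choose the sites among them.

*The stream.* Every loss has the form $\frac\mu2\|x\|^2+e(x)$. In $D_0$, the record of row $z$ has $e(x)=\|x\|^2/8+\phi_z(x)$. The other $n-m$ records have $e=0$.

For $j=1,\dots,k$, insert $w$ records with
$$e(x)=-\frac{\nu_j}w\langle u_j,x\rangle,\qquad \nu_j:=\mu n_{t_j}+m/4,$$
where $t_j$ is the time of the last of these insertions. Then cancel them by deleting them. If $T=n$, cancel them instead by inserting $w$ records with the opposite linear term. Pad the end of the stream with insertions having $e=0$.

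In both versions $n_{t_j}\le2n$, so $\nu_j\le w$. All losses therefore satisfy Assumptions 2.1 and 2.3. They also have $|e|\le1/2$ on $\mathcal C$, which gives Assumption 2.2 with $x_0=0$ and $B=1$.

*Decoding.* Up to an additive constant,
$$n_{t_j}f_{t_j}(x)=\frac{\nu_j}2\|x-u_j\|^2+m\phi_{\bar z}(x).$$
Since $am/\nu_j\le4a<1/20$, equation (5) shows that the minimizer is
$$x_{t_j}^*=u_j-\frac{am}{\nu_j\sqrt d}\,\bar z^j.$$
Estimate $\bar z^j$ by $\hat z^j:=\frac{\nu_j\sqrt d}{am}(u_j-y_{t_j})$. Then
$$\frac{\|\hat z^j-\bar z^j\|_1}d\le\frac w{am}\|y_{t_j}-x_{t_j}^*\|.$$
By Lemma D.1, for some input and some $j$,
$$\mathbb E\|y_{t_j}-x_{t_j}^*\|>\frac{am}{4w}\ge\frac a{12800}\,\kappa^{3/2}\beta.\qquad∎$$

### D.4 Proof of Theorem 5.1(b)

*Parameters.* Put $k:=\lceil\alpha^{-2/3}\rceil$. By (6), $km\le n$ and $m\ge n\alpha^{2/3}/200$. For $j=0,\dots,k$, define
$$u_j:=(j,0,\dots,0),\qquad \psi_j(x):=\sqrt{1+\|x-u_j\|^2}.$$
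Each $\psi_j$ is $1$-Lipschitz and $1$-smooth. Put $\eta:=m/(16n)$ and $N_j:=n+jm\le2n$.

*The stream.* In $D_0$, row $z$ has loss $\eta\psi_0+\phi_z$. The other $n-m$ records have loss $\eta\psi_0$. For $j=1,\dots,k$, insert $m$ copies of
$$\eta\psi_j+\frac{N_{j-1}}{16n}(\psi_j-\psi_{j-1}).$$
Pad the end of the stream with copies of $\eta\psi_0$.

All these losses are $1$-Lipschitz and $1$-smooth. Each differs from $\eta\psi_0$ by at most $\eta k+1/8\le3/16$. So Assumption 2.2 holds with $x_0=0$ and $B=1$. By induction on $j$,
$$f_{jm}=\eta\psi_j+\frac m{N_j}\phi_{\bar z}.$$

*Decoding.* Write $y=y_{jm}$ and set
$$\hat z^j:=-\frac{\eta N_j\sqrt d}{am}\nabla\psi_j(y).$$
If $\|\nabla f_{jm}(y)\|\le a\eta$, then $\|\nabla\psi_j(y)\|\le a+16/1000$, which forces $\|y-u_j\|<1/20$. By (5),
$$\frac{\|\hat z^j-\bar z^j\|_1}d\le\frac{N_j}{am}\|\nabla f_{jm}(y)\|\le\frac{\|\nabla f_{jm}(y)\|}{8a\eta}.$$
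Otherwise the left side is at most $2$, by clipping. In both cases it is at most $2\|\nabla f_{jm}(y)\|/(a\eta)$. Lemma D.1 gives an input and a $j$ with
$$\mathbb E\|\nabla f_{jm}(y_{jm})\|>\frac{a\eta}8\ge\frac a{25600}\,\alpha^{2/3}.\qquad∎$$

### D.5 Proof of Theorem 5.1(c)

*The stream.* Rescale to $G=\mu=1$. On the ball of radius $1/2$, use
$$\ell(x,z)=\frac12\|x\|^2-\frac{\langle z,x\rangle}{2\sqrt d},\qquad z\in\{0\}\cup\{\pm1\}^d.$$
These losses are admissible for every $\kappa\ge1$. Let $D_0$ consist of $n$ zeros. Insert $q:=\lfloor n/b\rfloor$ independent uniform rows $z_1,\dots,z_q$, each $b$ times in succession, and pad with zeros.

The hypotheses give $b\le\sqrt{d\iota}/\varepsilon\le n^{1/4}$, so $q\ge n^{3/4}/2$. Taking $C$ large also forces $n$ to be large.

After row $t$, the minimizer is $bS_t/(2\sqrt d\,(n+bt))$, where $S_t:=\sum_{i\le t}z_i$. Rescale the output accordingly to get an estimate $\hat S_t$, and put $e_t:=\hat S_t-S_t$.

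Suppose the expected distance to the minimizer is always at most $\xi>0$. Then $\mathbb E\|e_t\|_1\le4nd\xi/b$. Put $A:=1+8n\xi/b$. By Markov's inequality, in expectation at least $d/2$ coordinates of $e_t$ lie in $[1-A,A-1]$.

It suffices to prove $A\ge c'\sqrt{d/\iota}\,\ln n$ for an absolute constant $c'$. Indeed, $A\ge2$ then follows for large $C$, and $\xi\ge bA/(16n)=\Omega(\alpha\ln n)$. We may therefore assume $A\le\sqrt{d/\iota}\,\ln n$. Since $\ln n\le\iota$, this gives $A\le n^{1/4}$.

*The test.* Let $\operatorname{clip}$ truncate each coordinate to $[-A,A]$. Put $W:=\lceil\sqrt n\rceil$, and let $\omega(s):=1/s$ for $|s|>W$ and $\omega(s):=0$ otherwise. Define
$$Y_i:=\sum_{t=1}^q\omega(t-i)\operatorname{clip}\big(e_t+z_i\mathbf 1_{t\ge i}\big),\qquad Y_i^0:=\sum_{t=1}^q\omega(t-i)\operatorname{clip}(e_t).$$
The term $z_i\mathbf 1_{t\ge i}$ cancels the contribution of $z_i$ to $S_t$. So $Y_i$ is a function of the outputs and the *other* rows.

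*Accuracy forces correlation.* In each coordinate $l$, the quantity $z_{il}\big(\operatorname{clip}(e_{tl}+z_{il})-\operatorname{clip}(e_{tl})\big)$ is nonnegative. It equals $1$ when $|e_{tl}|\le A-1$. Hence, for large $n$,
$$\sum_i\mathbb E\langle z_i,Y_i-Y_i^0\rangle\ge\frac d2\sum_{s=W+1}^q\frac{q-s}s\ge\frac{qd\ln n}{10}.$$
Since $\sum_s\omega(s)^2\le2/W$,
$$\Big|\sum_i\mathbb E\langle z_i,Y_i^0\rangle\Big|\le A\sum_t\mathbb E\Big\|\sum_i\omega(t-i)z_i\Big\|_1\le Aqd\sqrt{2/W}\le2qd.$$
Together these give
$$\sum_i\mathbb E\langle z_i,Y_i\rangle\ge qd\Big(\frac{\ln n}{10}-2\Big).\tag{7}$$

*Privacy limits correlation.* The partial sums of $\sum_{s\ge1}\sin(su)/s$ are bounded by $2$ in absolute value. So convolution with $\omega$ has $\ell_2$ operator norm at most $8$, and $\sum_i\|Y_i^0\|^2\le64qdA^2$. Also $\|Y_i-Y_i^0\|\le\sqrt d\ln n$. By Cauchy–Schwarz,
$$\sum_i\|Y_i\|\le q\sqrt d\,(8A+\ln n).$$

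Replace the input copies of $z_i$ by copies of an independent row. Then $Y_i$ is independent of $z_i$. By Hoeffding's inequality, the event $\langle z_i,Y_i\rangle>\sqrt{2\iota}\,\|Y_i\|$ has probability at most $\delta$. By (4), its probability in the real run is at most $2b\sqrt\delta$.

We always have $\langle z_i,Y_i\rangle\le2dA\ln n$. So this event contributes at most $4bA\sqrt\delta\,d\ln n\le d$ to the expectation. Consequently,
$$\sum_i\mathbb E\langle z_i,Y_i\rangle\le q\sqrt{2d\iota}\,(8A+\ln n)+qd.$$

Comparison with (7) gives
$$\frac{\ln n}{10}-3\le\sqrt{2\iota/d}\,(8A+\ln n).$$
For $d\ge C\iota$ with $C$ large, this implies $A\ge c'\sqrt{d/\iota}\,\ln n$. ∎
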